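\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Sure Convergence of Totally Asynchronous Proximal and Subgradient Algorithms for Distributed Nonsmooth Optimization over Fixed Point Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Users of a network minimize the sum of their nonsmooth convex objective functions over the common fixed point set of their nonexpansive mappings. Each user is shown one of its mappings at a time, without a label, and an adversary controls this order and all communication. We give a proximal algorithm and a subgradient algorithm in which each user stores three vectors and three numbers. If at least one user's objective function is strongly convex, all estimates converge to the solution under every fair schedule. The intervals between two uses of a mapping or a link may be unbounded, and so may the message delays. No step-size sequence, common clock, error bound, or constraint qualification is needed. Under the usual assumptions for distributed random projection methods, the squared error is almost surely $O(1/k)$. Strong convexity cannot be dropped: no deterministic method, whatever its memory, minimizes a linear function over the common fixed points of three firmly nonexpansive mappings of the plane under every fair order, even when the solution is unique.

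\medskip
\noindent{\bf Keywords:} distributed nonsmooth convex optimization, fixed point, nonexpansive mapping, proximity operator, subgradient, total asynchrony

\noindent{\bf Mathematics Subject Classification:} 47H09, 68W15, 90C25

\section{Introduction}\label{sec:1}
In a network without a central server, nobody decides when the other users compute or communicate. Links go down for unknown periods, messages arrive late, and a user may meet its own constraints one at a time, in an order that it does not control. One would like an algorithm for such a network to converge provided only that every piece of information keeps arriving. We call this requirement on the schedule \emph{fairness}. It is the idea behind the totally asynchronous model of Bertsekas and Tsitsiklis \cite[Chapter 6]{bt}.

Iiduka \cite{iiduka}, building on \cite{lee,nedic,wang}, considered users who minimize the sum of their nonsmooth convex functions while observing one simple constraint set at a time. In his algorithms a user averages its neighbors' estimates, takes a proximal or subgradient step of size $\alpha_k$, and projects onto the observed set. His almost sure convergence theorems assume independent and identically distributed observations, connectivity within a bounded number of rounds, a common step-size sequence, and a linear error bound for the constraints. He concluded by asking for distributed algorithms in which randomly chosen nonexpansive mappings replace the projections.

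Algorithms of that form do not converge under fairness alone. Let one user minimize $x^2/2$ over the intersection of $[1,\infty)$ and $\R$. Since $\sum_k\alpha_k=\infty$, a long enough run of the second set brings the estimate below $1/2$, and this can be repeated forever. The objective steps erase what was learned from a constraint that is temporarily absent.

We present two algorithms that do not lose this information. Each user keeps an affine minorant of its objective function and one affine inequality that holds on the feasible set. The inequalities are shared and added together with the estimates. A user weakens its inequality only when its estimate satisfies it strictly, and a formula determines by how much. With one user and the objective $\|x\|^2/2$, the result is Halpern's iteration \cite{halpern} with a step size computed from one additional stored number.

Several lines of earlier work are related. Recent results on sampled constraints \cite{chak} and on nonsmooth optimization over time-varying networks \cite{kovalev} retain, respectively, probabilistic sampling and uniform mixing. The hybrid steepest descent method \cite{yamada} and its stochastic versions \cite{iiduka2019} handle nonexpansive mappings with prescribed diminishing steps. Methods that keep one surrogate half-space go back to Haugazeau \cite{haug}, see also \cite{bc2001,comb}, and the convergence theorems we know for them restrict the order of the constraints. Arbitrary fair orders are known to suffice for feasibility problems in $\R^d$ \cite{ekn}. They have also been treated for Dykstra's algorithm \cite{hundal} and for dual coordinate ascent with linear constraints \cite{kiwiel1997}, where constraints are labeled and each has its own dual variable. Unbounded communication intervals are allowed in \cite{lu} for smooth unconstrained scalar problems, and in \cite{burger} for a common linear objective, with up to $d$ cutting planes per message.

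The closest work is Pang's distributed Dykstra algorithm \cite{pang1} and its version for directed links \cite{pang2}, which use cycles of operations of bounded length. We take from them the view of communication as dual ascent. The splitting of mass among messages is push-sum \cite{kempe}, and our update of the affine minorants is the aggregation used in bundle methods \cite{kiwiel1983}.

Our first contribution is convergence under fairness when one user's objective function is strongly convex (Theorems \ref{thm:prox} and \ref{thm:sub}). Storage and messages have size $O(d)$, whatever the numbers of users and constraints. We know of no earlier result of this kind for nonexpansive mappings, even with one user. Under the strong convexity assumption, it answers the question in \cite{iiduka} for arbitrary distributions of mappings (Corollary \ref{cor:random}). The proof has two new ingredients. Circulating the inequalities keeps their slopes bounded even when no Lagrange multipliers exist (Lemma \ref{lem:bound}). Never scaling an inequality up yields a function that traps the algorithm near any cluster point, optimal or not. This function plays the role that the distance to a cluster point plays in \cite{ekn}.

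Our second contribution is a matching negative result (Theorem \ref{thm:no}). Without strong convexity, no deterministic method converges under all fair orders, even on problems with a unique solution that are solvable in cyclic order. For such problems our algorithms still give a feasible point that is as nearly optimal as desired.

Section \ref{sec:2} states the problem and the network model. Sections \ref{sec:3} and \ref{sec:4} treat the proximal and subgradient algorithms. Section \ref{sec:5} deals with objective functions that are not strongly convex, and Section \ref{sec:6} lists remaining questions.

\section{Preliminaries}\label{sec:2}
\subsection{Definitions and propositions}
We write $\dist(x,C)$ and $P_C$ for the distance to and the projection onto a closed convex set $C\subset\R^d$, and $[t]_\pm:=\max\{\pm t,0\}$. The slope of an affine function $h$ is $\nabla h$. A mapping $T\colon\R^d\to\R^d$ with $\Fix T:=\{x\colon Tx=x\}\ne\emptyset$ is a \emph{cutter} if
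\begin{equation}\label{cutter}
\langle x-Tx,y-Tx\rangle\le0\qquad(x\in\R^d,\ y\in\Fix T).
\end{equation}
The set $\Fix T$ is then the intersection over $x$ of the sets of $y$ satisfying \eqref{cutter}, so it is closed and convex. A cutter is \emph{closed} if $x_n\to p$ and $x_n-Tx_n\to0$ imply $Tp=p$.

\begin{prop}[\cite{bc}]\label{prop:basic}
Let $f\colon\R^d\to\R$ be convex.
\begin{enumerate}
\item[\rm(i)] A firmly nonexpansive mapping with a fixed point is a closed cutter. The mappings $P_C$, $\prox_f$, and $(\Id+S)/2$ with $S$ nonexpansive are firmly nonexpansive. Their fixed point sets are $C$, the set of minimizers of $f$, and $\Fix S$.
\item[\rm(ii)] $z=\prox_f(x)$ if and only if $x-z\in\partial f(z)$.
\item[\rm(iii)] On every bounded set, $f$ is Lipschitz continuous and $\partial f$ is nonempty and bounded.
\end{enumerate}
\end{prop}

A \emph{quadratic with mass $\mu>0$ and center $x$} is a function $(\mu/2)\|\cdot-x\|^2+\text{constant}$. Completing the square gives the following.

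\begin{prop}\label{prop:quad}
Let $q,\tilde q$ be quadratics with masses $\mu,\tilde\mu$ and centers $x,\tilde x$.
\begin{enumerate}
\item[\rm(i)] If $\delta$ is affine, then $q+\delta$ has center $x'=x-\nabla\delta/\mu$, and
\[
\min(q+\delta)-\min q=\frac\mu2\|x'-x\|^2+\delta(x').
\]
\item[\rm(ii)] The sum $q+\tilde q$ has center $x'=(\mu x+\tilde\mu\tilde x)/(\mu+\tilde\mu)$, and
\[
\min(q+\tilde q)-\min q-\min\tilde q
=\frac{\mu\tilde\mu}{2(\mu+\tilde\mu)}\|x-\tilde x\|^2\ge\frac\mu2\|x'-x\|^2.
\]
\end{enumerate}
\end{prop}

\subsection{Main problem and assumptions}
Let $V:=\{1,\dots,m\}$ be the set of users. User $i$ has a function $f_i$, a number $\sigma_i$, and mappings $T_i^j$ $(j\in I_i)$.

\begin{assum}\label{as:data}\leavevmode
\begin{enumerate}
\item[(A1)] Each $I_i$ is finite, each $T_i^j$ is a closed cutter, and $X:=\bigcap_{i\in V}\bigcap_{j\in I_i}\Fix T_i^j\ne\emptyset$.
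\item[(A2)] Each $f_i\colon\R^d\to\R$ is convex.
\item[(A3)] $\sigma_i\ge0$ for all $i$, and $\sigma:=\sum_{i\in V}\sigma_i>0$.
\end{enumerate}
\end{assum}

\begin{prob}\label{prob}
Under Assumption \ref{as:data},
\[
\text{minimize }F(x):=\sum_{i\in V}\Big(f_i(x)+\frac{\sigma_i}2\|x\|^2\Big)\text{ subject to }x\in X.
\]
\end{prob}

The problem has a unique solution $x^\star$. Put $F^\star:=F(x^\star)$. By Proposition \ref{prop:basic}(i), (A1) covers projections and arbitrary nonexpansive mappings. Nothing is assumed about the way the fixed point sets intersect.

Time is a sequence of \emph{events} $k=0,1,\dots$, and ``at time $k$'' means just before event $k$. The users do not know $k$. In an event, one user sends a packet, receives a packet addressed to it, accesses its objective function, or is shown one of its mappings. In the last case it may evaluate the mapping at one point, and it is not told the index. Simultaneous events can be listed in any order.

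User $i$ holds a \emph{mass} $\mu_i$, initially $\sigma_i$. Only users with positive mass send. A packet carries a fraction $\theta\in(0,1)$ of the sender's mass, which is added to the receiver's mass on delivery. The sequence of events and fractions is the \emph{schedule}. Our theorems concern individual runs, so the schedule may depend on the iterates in any way.

\begin{assum}\label{as:mass}\leavevmode
\begin{enumerate}
\item[(B1)] There are $\nu>0$ and $k_0$ such that $\mu_i(k)\ge\nu$ for all $i\in V$ and $k\ge k_0$.
\item[(B2)] The number of packets in transit is bounded.
\end{enumerate}
\end{assum}

Once their masses are positive, the users can enforce this assumption on their own, by keeping a reserve and not sending very small packets.

\begin{assum}[Fairness]\label{as:fair}\leavevmode
\begin{enumerate}
\item[(F1)] Each user accesses its objective function infinitely often and is shown each of its mappings infinitely often.
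\item[(F2)] Every packet is eventually delivered.
\item[(F3)] For every partition of $V$ into two nonempty parts, the packets sent between the parts have infinite total mass.
\end{enumerate}
\end{assum}

Here are two networks that satisfy (B1), (B2), (F2), and (F3).

\emph{(Case 1) Time-varying weights.} In round $r$, user $j$ sends to each $i\ne j$ the share $w_{ij}(r)$ of what it held at the start of the round, and then all packets are delivered. Let $W(r)=[w_{ij}(r)]$ be doubly stochastic with $w_{ii}(r)\ge w>0$, and suppose that
\begin{equation}\label{flow}
\sum_{r}\sum_{i\notin S,\,j\in S}w_{ij}(r)=\infty\qquad(\emptyset\ne S\subsetneq V).
\end{equation}
The set of users with positive mass never shrinks, and by \eqref{flow} it eventually equals $V$. The smallest mass at the end of a round is nondecreasing, and within a round a user keeps at least the fraction $w$. The four conditions follow. This case contains the networks of \cite{iiduka,lee}. The infinite flow condition \eqref{flow} is necessary even for plain averaging to reach consensus from every starting round \cite{touri}.

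\emph{(Case 2) Directed links with arbitrary finite delays.} Let the graph be strongly connected, with $m\ge2$ and all $\sigma_i>0$. Each user wakes infinitely often. If it then has $\mu_i\ge\sigma_i$, it sends mass $\sigma_i/2$ to its next out-neighbor in cyclic order. Conditions (B1), (B2), and (F2) are immediate. Sending never stops, because some user has $\mu_i\ge\sigma_i$ whenever no packet is in transit. A user that sends infinitely often passes infinite mass to each out-neighbor, which must therefore also send infinitely often. This gives (F3).

\section{Totally asynchronous proximal algorithm}\label{sec:3}
User $i$ stores its mass $\mu_i$, its estimate $x_i$, and two affine functions $\ell_i$ and $h_i$. Within each operation below, right-hand sides use the values from before that operation.

\begin{algo}\label{alg:prox}\leavevmode

\noindent\emph{Step 0.} User $i$ chooses an affine function $\ell_i\le f_i$ and sets $h_i:=0$, $\mu_i:=\sigma_i$, and $x_i:=-\nabla\ell_i/\sigma_i$. If $\sigma_i=0$, it does nothing until its first packet arrives, and then reads $\mu_ix_i$ as $-\nabla\ell_i$.

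\smallskip
\noindent\emph{Step 1.} At each of its events, user $i$ performs the corresponding operation.
\begin{description}
\item[Send.] It sends $(\theta\mu_i,x_i,\theta h_i)$ and multiplies $\mu_i$ and $h_i$ by $1-\theta$.
\item[Receive.] Given the packet $(\mu,x,h)$, it sets
\[
x_i\gets\frac{\mu_ix_i+\mu x}{\mu_i+\mu},\qquad\mu_i\gets\mu_i+\mu,\qquad h_i\gets h_i+h.
\]
\item[Objective.] It computes $z:=\prox_{f_i/\mu_i}(x_i+\nabla\ell_i/\mu_i)$ and sets
\[
x_i\gets z,\qquad\ell_i\gets f_i(z)+\langle\nabla\ell_i+\mu_i(x_i-z),\cdot-z\rangle.
\]
\item[Constraint.] Shown the mapping $T$, it computes $z:=Tx_i$ and sets
\[
x_i\gets z,\qquad h_i\gets h_i+\mu_i\langle x_i-z,\cdot-z\rangle.
\]
\end{description}
\noindent\emph{Step 2.} It ends the event with the following operation and returns to Step 1.
\begin{description}
\item[Release.] If $h_i(x_i)<0$, it computes $\beta:=\min\{1,-\mu_ih_i(x_i)/\|\nabla h_i\|^2\}$, with $\beta:=1$ when $\nabla h_i=0$, and sets
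\[
x_i\gets x_i+\beta\nabla h_i/\mu_i,\qquad h_i\gets(1-\beta)h_i.
\]
\end{description}
\end{algo}

If $m=1$, $f_1=\ell_1=0$, and $\sigma_1=1$, then $\nabla h_1=-x_1$ throughout. A constraint event is then the Halpern step $x_1\gets(1-\beta)Tx_1$.

\begin{thm}\label{thm:prox}
Under Assumptions \ref{as:data} and \ref{as:mass}, each sequence $(x_i(k))_k$ $(i\in V)$ generated by Algorithm \ref{alg:prox} converges. If Assumption \ref{as:fair} also holds, all of them converge to $x^\star$.
\end{thm}

\subsection{Proof of Theorem \ref{thm:prox}}
Assumptions \ref{as:data} and \ref{as:mass} are in force throughout this subsection. A \emph{holder} is a user or a packet in transit. Each holder $b$ has a triple $(\mu_b,x_b,h_b)$, and $\sum_b\mu_b=\sigma$. We call Objective, Constraint, and Release the \emph{local} operations. Each of them adds an affine function $\delta$ to $\ell_i+h_i$ and moves $x_i$ by $-\nabla\delta/\mu_i$.

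For the analysis, attach a function $q_b$ to each holder. Initially $q_i:=(\sigma_i/2)\|\cdot\|^2+\ell_i$. Send and Receive split and add the $q_b$ exactly as they do the $h_b$, and a local operation adds its $\delta$ to $q_i$. Thus
\begin{equation}\label{sum}
\sum_b(q_b-h_b)=\frac\sigma2\|\cdot\|^2+\sum_{i\in V}\ell_i
\end{equation}
at all times. By Proposition \ref{prop:quad}, $q_b$ is a quadratic with mass $\mu_b$ and center $x_b$ whenever $\mu_b>0$.

From now on we consider only times $k\ge k_0$. Put $D:=\sum_b\min q_b$, and call the change of $D$ in an operation its \emph{gain}. Equation \eqref{sum} can be rewritten as
\begin{equation}\label{gap}
F(y)-D=\sum_b\Big(\frac{\mu_b}2\|y-x_b\|^2-h_b(y)\Big)+\sum_{i\in V}(f_i-\ell_i)(y)\qquad(y\in\R^d).
\end{equation}

\begin{lem}\label{lem:gain}\leavevmode
\begin{enumerate}
\item[\rm(i)] We always have $\ell_i\le f_i$ on $\R^d$ and $h_b\le0$ on $X$. Between events, $h_b(x_b)\ge0$.
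\item[\rm(ii)] An operation that moves $x_i$ to $x_i'$ gains at least $(\nu/2)\|x_i'-x_i\|^2$. The receipt of a packet $b$ by user $i$ gains at least $(\nu/(2\sigma))\mu_b\|x_b-x_i\|^2$.
\item[\rm(iii)] $D$ increases to a limit $D_\infty\le F^\star$, and $(\nu/2)\|x_i-x^\star\|^2\le F^\star-D$ for all $i\in V$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By Proposition \ref{prop:basic}(ii), Objective replaces $\ell_i$ with a linearization of $f_i$ at $z$. Each $h_b$ is a nonnegative combination of functions that are nonpositive on $X$ by \eqref{cutter}. If Release acts, then either $\beta=1$ or the old $h_i$ vanishes at the new $x_i$. In both cases $h_i(x_i)=0$ afterward. A packet inherits $h_b(x_b)\ge0$ from its sender.

(ii) Send has zero gain. For Receive, use Proposition \ref{prop:quad}(ii). For local operations it suffices, by Proposition \ref{prop:quad}(i), to check that $\delta(x_i')\ge0$. For Objective, Constraint, and Release this number is, respectively,
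\[
(f_i-\ell_i)(z),\qquad0,\qquad-\beta\big(h_i(x_i)+\beta\|\nabla h_i\|^2/\mu_i\big),
\]
and all three are nonnegative.

(iii) Gains are nonnegative by (ii). By (i), every term on the right of \eqref{gap} is nonnegative at $y=x^\star$.
\end{proof}

Without a constraint qualification, the dual variables of a dual ascent method may be unbounded. The next lemma shows that the slopes $\nabla h_b$ are not. Its proof maintains an inequality for every subset of holders, a device also used for adversarial load balancing \cite{akk}.

\begin{lem}\label{lem:bound}
There is $M$ such that, before and after every operation, all users $i$ and holders $b$ satisfy
\[
\|x_b\|\le M,\qquad\|\nabla\ell_i\|+|\ell_i(0)|\le M,\qquad\|\nabla h_b\|+|h_b(0)|\le M\mu_b.
\]
\end{lem}

\begin{proof}
A packet inherits $x_b$ and $h_b/\mu_b$ from its sender, and finitely many packets were sent before $k_0$. It therefore suffices to treat users, for whom $\mu_i\ge\nu$. By \eqref{gap} at $y=x^\star$, the quantities $x_i$, $h_i(x^\star)$, and $\ell_i(x^\star)$ are bounded. Since $\ell_i\le f_i$,
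\[
\|\nabla\ell_i\|\le\max_{\|y-x^\star\|\le1}f_i(y)-\ell_i(x^\star)\le G
\]
for a constant $G$. It remains to bound $\nabla h_i$.

Put $\ell_b:=0$ for packets, and let
\[
s_b:=\nabla(q_b-h_b-\ell_b)(0)=-\mu_bx_b-\nabla h_b-\nabla\ell_b.
\]
For a set $A$ of holders, let $s(A)$ and $\mu(A)$ be the sums of $s_b$ and $\mu_b$ over $A$. By \eqref{sum}, the $s_b$ sum to zero. With $\chi(t):=t(\sigma-t)$, we claim that there is a constant $C$ such that, at all times,
\begin{equation}\label{subset}
\|s(A)\|\le C\chi(\mu(A))\quad\text{for every set }A\text{ of holders}.
\end{equation}
Both sides vanish if $A$ is empty or contains all holders, and $\chi(\mu(A))>0$ otherwise. So we can choose $C\ge G/\nu^2$ such that \eqref{subset} holds at time $k_0$.

Local operations change neither $s_b$ nor $\mu_b$. Receive unites two holders and so preserves \eqref{subset}. Suppose that user $i$ sends a packet with fraction $\theta$. The packet has $s_b=\theta(s_i+\nabla\ell_i)$. Sets that contain both the packet and $i$, or neither, are unaffected. Both sides of \eqref{subset} are invariant under taking complements, so we need only consider a set $A$ that consists of the packet and a set $B\not\ni i$ of earlier holders. Marking new values with a prime, we have
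\begin{align*}
s'(A)&=(1-\theta)s(B)+\theta s(B\cup\{i\})+\theta\nabla\ell_i,\\
\chi(\mu'(A))&=(1-\theta)\chi(\mu(B))+\theta\chi(\mu(B\cup\{i\}))+\theta(1-\theta)\mu_i^2.
\end{align*}
By (B1), both $\mu_i$ and $(1-\theta)\mu_i$ are at least $\nu$. Hence $\theta\|\nabla\ell_i\|\le C\theta(1-\theta)\mu_i^2$, and \eqref{subset} is preserved. Taking $A=\{i\}$ bounds $s_i$, and therefore $\nabla h_i$.
\end{proof}

\begin{lem}\label{lem:progress}\leavevmode
\begin{enumerate}
\item[\rm(i)] There is $c>0$ such that every Objective operation gains at least $c\,e^2$, where $e:=(f_i-\ell_i)(x_i)$ is computed before the operation.
\item[\rm(ii)] For every $i\in V$ and $p\in\R^d$ there is $\rho>0$ such that only finitely many Constraint operations of user $i$ start within distance $\rho$ of $p$ and use a mapping that does not fix $p$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The gain is $\Gamma=(\mu_i/2)\|z-x_i\|^2+(f_i-\ell_i)(z)$. By Lemma \ref{lem:bound}, the functions $f_i-\ell_i$ have a common Lipschitz constant $L$ on the ball of radius $M$. Thus $e\le\Gamma+L\sqrt{2\Gamma/\nu}$. Since $\Gamma\le F^\star-D(k_0)$, the right side is at most a constant times $\sqrt\Gamma$.

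(ii) There are finitely many mappings and they are closed. Hence there are $\rho,\gamma>0$ such that $\|x-T_i^jx\|\ge\gamma$ whenever $T_i^jp\ne p$ and $\|x-p\|\le\rho$. Each operation in question gains at least $\nu\gamma^2/2$, and the total gain is finite.
\end{proof}

Gains that tend to zero do not prevent a slow drift over a long interval. We now exclude such a drift and prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:prox}]
\emph{A cluster state.} By Lemma \ref{lem:bound} and (B2), there are times $k_n\to\infty$ along which $x_i\to p_i$ and $\ell_i\to\ell_i^\infty$ for all $i$, the number of packets in transit is constant, and the centers of these packets, listed in some order, converge. Let $\mathcal P$ be the finite set formed by the $p_i$ and the limits of the packet centers, and let
\[
V_0:=\{i\in V\colon\ell_i^\infty(p_i)=f_i(p_i)\}.
\]
By Lemma \ref{lem:progress}(ii) and continuity, there are $\rho,\gamma>0$ such that the following hold for all large $n$.
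\begin{enumerate}
\item[(a)] Distinct points of $\mathcal P$ are at least $3\rho$ apart.
\item[(b)] After time $k_n$, every Constraint operation of user $i$ that starts within $\rho$ of $p_i$ uses a mapping that fixes $p_i$.
\item[(c)] If $i\notin V_0$, then at time $k_n$ we have $f_i-\ell_i\ge\gamma$ on the ball of radius $\rho$ about $p_i$.
\end{enumerate}
Fix such an $n$. From time $k_n$ on, give each holder $b$ a \emph{target} $p_b\in\mathcal P$. The target of user $i$ is $p_i$. A packet in transit at time $k_n$ has the corresponding limit of packet centers as its target. A later packet has the target of its sender. Define
\[
\Phi_n:=\sum_b\Big(\frac{\mu_b}2\|x_b-p_b\|^2+[h_b(p_b)]_-\Big)+\sum_{i\in V_0}(f_i-\ell_i)(p_i).
\]
All terms are nonnegative. At time $k_n$ we have $h_b(x_b)\ge0$, and so $[h_b(p_b)]_-\le M\mu_b\|x_b-p_b\|$. Therefore $\Phi_n(k_n)\to0$ as $n\to\infty$.

\emph{The effect of one operation.} Since $[t]_-=[t]_+-t$,
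\begin{equation}\label{phi}
\Phi_n+D=\sum_b\Big((q_b-h_b)(p_b)+[h_b(p_b)]_+\Big)+\sum_{i\in V_0}(f_i-\ell_i)(p_i).
\end{equation}
None of the following operations increases \eqref{phi}. As $D$ is nondecreasing, none increases $\Phi_n$.
\begin{itemize}
\item Send, because $[\cdot]_+$ is positively homogeneous.
\item Receive, when the packet and the receiver have the same target, because $[\cdot]_+$ is subadditive.
\item Objective with $i\in V_0$, because $q_i-\ell_i$ and $h_i$ are unchanged.
\item Constraint with a mapping that fixes $p_i$, because $q_i-h_i$ is unchanged and, by \eqref{cutter}, $h_i(p_i)$ does not increase.
\item Release, because $q_i-h_i$ is unchanged and $[h_i(p_i)]_+$ is multiplied by $1-\beta\in[0,1]$.
\end{itemize}
Now let user $i$ receive a packet $b$ with $p_b\ne p_i$, both being within $\rho$ of their targets. Changing the target of $b$ to $p_i$ raises $\Phi_n$ by at most $M'\mu_b$, where $M'$ depends only on $M$ and $\mathcal P$. After that change, the receipt does not raise $\Phi_n$. By (a), $\|x_b-x_i\|\ge\rho$, so Lemma \ref{lem:gain}(ii) gives
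\begin{equation}\label{cross}
\mu_b\le\frac{2\sigma}{\nu\rho^2}\cdot(\text{gain of the receipt}).
\end{equation}
Thus $\Phi_n$ rises by at most $K$ times the gain, where $K:=2\sigma M'/(\nu\rho^2)$ does not depend on $n$.

\emph{Trapping.} Put $\varepsilon_n:=D_\infty-D(k_n)$ and $\tau_n:=\Phi_n(k_n)+K\varepsilon_n$. Both tend to zero. Let $n$ be so large that $\varepsilon_n<c\gamma^2$, $\tau_n\le\nu\rho^2/2$, and every holder is within $\rho$ of its target at time $k_n$. We claim that from time $k_n$ on, no user outside $V_0$ performs Objective, every holder stays within $\rho$ of its target, and
\begin{equation}\label{trap}
\Phi_n\le\Phi_n(k_n)+K\big(D-D(k_n)\big)\le\tau_n.
\end{equation}
Suppose that this holds up to some operation. If that operation were Objective with $i\notin V_0$, then $\ell_i$ would still have its value from time $k_n$. By (c) and Lemma \ref{lem:progress}(i), the gain would be at least $c\gamma^2>\varepsilon_n$, which is impossible. If the operation is Constraint, its mapping fixes $p_i$ by (b). So the operation is one of those examined above, and \eqref{trap} persists. By \eqref{trap} and (B1), all users remain within $\rho$ of their targets. The same holds for packets, since they copy the sender's center and do not move. The claim follows by induction.

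In particular, $\|x_i(k)-p_i\|^2\le2\tau_n/\nu$ for all $k\ge k_n$. Letting $n\to\infty$ gives $x_i(k)\to p_i$, which is the first assertion.

\emph{Identification of the limit.} Suppose that Assumption \ref{as:fair} holds. By (F1), the claim, and (b), we have $V_0=V$ and $T_i^jp_i=p_i$ for all $i$ and $j$. By (F2) and \eqref{cross}, the packets sent between users with different limits have finite total mass. So (F3) shows that all $p_i$ equal one point $p$, and $p\in X$.

Once the packets in transit at time $k_n$ have been delivered, every holder has target $p$. Since $h_b(p)\le0$, \eqref{gap} then gives $\Phi_n=F(p)-D$. Hence $F(p)\le D+\tau_n\le F^\star+\tau_n$ for all large $n$, and $p=x^\star$.
\end{proof}

For randomly drawn mappings, the families need not be finite.

\begin{cor}\label{cor:random}
For $i\in V$, let $S_i(\cdot,\omega)$ be a nonexpansive mapping on $\R^d$ that depends measurably on a random element $\omega$. Put $X_i:=\{x\colon S_i(x,\omega)=x\text{ almost surely}\}$, and replace {\rm(A1)} with $X:=\bigcap_iX_i\ne\emptyset$. At each constraint event, let user $i$ draw $\omega$ independently of the past and use $T=(\Id+S_i(\cdot,\omega))/2$. Suppose that, almost surely, the schedule satisfies {\rm(B1)}, {\rm(B2)}, {\rm(F2)}, and {\rm(F3)} and gives each user infinitely many objective and constraint events. Then almost surely $x_i(k)\to x^\star$ for all $i\in V$.
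\end{cor}

\begin{proof}
The set $X_i$ is closed and convex. Almost surely, every mapping drawn by user $i$ fixes a given countable dense subset of $X_i$, and hence all of $X_i$. So Lemmas \ref{lem:gain}, \ref{lem:bound}, and \ref{lem:progress}(i) hold almost surely.

If $p\notin X_i$, then $\|p-Tp\|\ge2\gamma$ with positive probability for some $\gamma>0$. For those draws, $\|x-Tx\|\ge\gamma$ on the open ball of radius $\gamma$ about $p$, because $\Id-T$ is nonexpansive. Countably many such balls cover $\R^d\setminus X_i$. If infinitely many Constraint operations of user $i$ start in one of them, then by the conditional Borel--Cantelli lemma almost surely infinitely many gain at least $\nu\gamma^2/2$. The total gain is finite, so almost surely only finitely many start in each ball. This proves Lemma \ref{lem:progress}(ii) and shows that a limit of $x_i(k)$ must lie in $X_i$. The rest of the proof of Theorem \ref{thm:prox} is unchanged.
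\end{proof}

\subsection{Convergence rate analysis for Algorithm \ref{alg:prox}}
A rate requires quantitative information about the constraints and the schedule, although the algorithm does not use it. Fix $\nu_0>0$. We call a finite interval of events a \emph{sweep} if, within it,
\begin{itemize}
\item every user accesses its objective function and is shown all its mappings;
\item all packets in transit at its start are delivered;
\item the packets of mass at least $\nu_0$ that are both sent and delivered link $V$ into a connected undirected graph.
\end{itemize}

\begin{prop}\label{prop:rate}
Let Assumptions \ref{as:data} and \ref{as:mass} hold with firmly nonexpansive mappings. Suppose that on every bounded set
\begin{equation}\label{eb}
\dist(x,X)\le\kappa\max_{i\in V,\,j\in I_i}\|x-T_i^jx\|
\end{equation}
for some $\kappa$. If the events from $k_0$ on form consecutive sweeps of lengths $L_1,L_2,\dots$, then there is $C$ such that, at all times after the $n$th sweep,
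\[
\max_{i\in V}\|x_i-x^\star\|^2\le C\Big(\sum_{l=1}^n\frac1{L_l}\Big)^{-1}.
\]
\end{prop}

\begin{proof}
Let $\Delta_n$ be the value of $F^\star-D$ after sweep $n$, and let $\Delta_0$ be its value at $k_0$. Put $\Gamma:=\Delta_{n-1}-\Delta_n$ and $\lambda:=\sqrt{L_n\Gamma}$. Bars denote values at the start of sweep $n$. Implied constants do not depend on $n$.

The sweep has at most $2L_n$ operations. By Lemma \ref{lem:gain}(ii) and the Cauchy--Schwarz inequality, each estimate travels a total distance $O(\lambda)$ in it. A packet of mass at least $\nu_0$ is within $O(\sqrt\Gamma)$ of its receiver on delivery. Connectivity therefore gives $\|\bar x_i-\bar x_1\|=O(\lambda)$ for all $i$. Every mapping has a residual $O(\sqrt\Gamma)$ at a point within $O(\lambda)$ of $\bar x_1$. By nonexpansivity and \eqref{eb}, the point $p:=P_X\bar x_1$ is within $O(\lambda)$ of $\bar x_1$.

For the packets initially in transit, the sum of $\mu_b$ times the distance to the receiver on delivery is $O(\sqrt\Gamma)$, again by Lemma \ref{lem:gain}(ii) and the Cauchy--Schwarz inequality. Hence $\sum_b\bar\mu_b\|\bar x_b-p\|=O(\lambda)$, where the sum is over all holders. Lemma \ref{lem:progress}(i), applied to the first Objective operation of user $i$ in the sweep, gives $(f_i-\bar\ell_i)(p)=O(\lambda)$. Also, $-\bar h_b(p)\le M\bar\mu_b\|\bar x_b-p\|$, and the distances $\|\bar x_b-p\|$ are bounded. Thus \eqref{gap} yields $\Delta_{n-1}\le F(p)-\bar D=O(\lambda)$, that is,
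\[
\Delta_{n-1}^2\le C'L_n(\Delta_{n-1}-\Delta_n).
\]
As long as $\Delta_n>0$, this implies $1/\Delta_n-1/\Delta_{n-1}\ge1/(C'L_n)$. Sum these inequalities and apply Lemma \ref{lem:gain}(iii).
\end{proof}

Suppose that the algorithm runs in rounds, with the sampling, network, and error bound assumptions of \cite{iiduka}, and with one objective event and one projection per user in each round. Then \eqref{eb} holds. The time needed to see all constraints has finite mean, so the strong law of large numbers gives sweeps with $L_1+\dots+L_n=O(n)$ almost surely. Since $\sum_{l\le n}1/L_l\ge n^2/\sum_{l\le n}L_l$, we obtain
\begin{equation}\label{rate}
\max_{i\in V}\|x_i(k)-x^\star\|^2=O(1/k)\quad\text{almost surely}.
\end{equation}

\section{Totally asynchronous subgradient algorithm}\label{sec:4}
A user can work with one value and one subgradient of $f_i$ in place of the proximity operator.

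\begin{algo}\label{alg:sub}
Proceed as in Algorithm \ref{alg:prox}, with the following Objective operation. User $i$ takes $g\in\partial f_i(x_i)$ and computes
\[
e:=(f_i-\ell_i)(x_i),\qquad\alpha:=\min\{1,\mu_ie/\|g-\nabla\ell_i\|^2\},
\]
with $\alpha:=1$ when $g=\nabla\ell_i$. It then sets
\[
x_i\gets x_i-\frac\alpha{\mu_i}(g-\nabla\ell_i),\qquad
\ell_i\gets(1-\alpha)\ell_i+\alpha\big(f_i(x_i)+\langle g,\cdot-x_i\rangle\big).
\]
\end{algo}

\begin{thm}\label{thm:sub}
Theorem \ref{thm:prox} and Corollary \ref{cor:random} hold for Algorithm \ref{alg:sub}.
\end{thm}

The subgradient algorithm of \cite{iiduka} assumes that the subgradients met during the run are bounded. Here this follows from Lemma \ref{lem:gain}(iii).

\subsection{Proof of Theorem \ref{thm:sub}}
\begin{proof}
The new $\ell_i$ is a convex combination of affine minorants of $f_i$. The operation leaves $h_i$ unchanged, adds an affine function $\delta$ to $\ell_i$, and moves $x_i$ to $x_i'=x_i-\nabla\delta/\mu_i$. By the choice of $\alpha$,
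\[
\delta(x_i')=\alpha e-\alpha^2\|g-\nabla\ell_i\|^2/\mu_i\ge0.
\]
Hence Lemmas \ref{lem:gain} and \ref{lem:bound} hold. It follows that $e$, $g$, and $\nabla\ell_i$ are bounded along the run. By Proposition \ref{prop:quad}(i), the gain is
\[
\alpha e-\frac{\alpha^2}{2\mu_i}\|g-\nabla\ell_i\|^2\ge\frac{\alpha e}2\ge c\,e^2
\]
for a constant $c>0$. This is Lemma \ref{lem:progress}(i). Section \ref{sec:3} uses no other property of the Objective operation.
\end{proof}

\subsection{Convergence rate analysis for Algorithm \ref{alg:sub}}
The proof of Proposition \ref{prop:rate} rests only on \eqref{gap} and Lemmas \ref{lem:gain}--\ref{lem:progress}. Proposition \ref{prop:rate} and the rate \eqref{rate} therefore hold for Algorithm \ref{alg:sub} as well.

\section{Objective functions that are not strongly convex}\label{sec:5}
Consider now the minimization of $f:=\sum_if_i$ over $X$. Suppose that its solution set $X^\star$ is nonempty, with optimal value $f^\star$ and element of least norm $\bar x$. A single user can add a small quadratic term, and our theorems then apply. The exactness statement below is the classical regularization argument of \cite{mm}.

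\begin{prop}\label{prop:reg}
Under Assumptions \ref{as:data}--\ref{as:fair}, the common limit $x^\star$ of either algorithm belongs to $X$ and satisfies $f(x^\star)\le f^\star+\sigma\|\bar x\|^2/2$. If $f(x)\ge f^\star+\kappa\,\dist(x,X^\star)$ on $X$ and $\sigma\|\bar x\|\le\kappa$, then $x^\star=\bar x$.
\end{prop}

\begin{proof}
The first assertion follows from $F(x^\star)\le F(\bar x)$. For $x\in X$ and $z:=P_{X^\star}x$ we have $\langle\bar x,z-\bar x\rangle\ge0$, so
\[
\tfrac12\|x\|^2-\tfrac12\|\bar x\|^2\ge\langle\bar x,x-z\rangle\ge-\|\bar x\|\,\dist(x,X^\star).
\]
Under the additional hypotheses this gives $F(x)\ge F(\bar x)$.
\end{proof}

The growth condition holds for some $\kappa>0$ when $f$ and $X$ are polyhedral \cite{burke}. In general, however, exact convergence is impossible.

Let there be one user. A \emph{deterministic method} is any rule that chooses, from the answers received so far, an estimate $x(k)$ and a query $y(k)$. It then receives the answer $T^{\Omega(k)}y(k)$ without being told $\Omega(k)$. Its memory and computing power are unrestricted. The order $(\Omega(k))_k$ is fair if every index occurs infinitely often.

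\begin{thm}\label{thm:no}
Let $f(\xi,\eta):=\eta$ on $\R^2$. For every deterministic method there are three firmly nonexpansive mappings and a fair order with the following properties. The common fixed point set is compact, $f$ has a unique minimizer on it, and the estimates do not converge to that minimizer.
\end{thm}

The difficulty comes from the order. In a known cyclic order, the hybrid steepest descent method applied to the composition of the three mappings solves every such instance \cite{ogura}.

\subsection{Proof of Theorem \ref{thm:no}}
\begin{proof}
Suppose that a method succeeds on all such instances and fair orders. We answer its queries in stages $n=1,2,\dots$, and we \emph{mark} some of the answers. Every unmarked answer will equal its query. We call the second coordinate of a point its height.

\emph{The sets.} Put $\Lambda_0:=[0,1]$. At the start of stage $n$, the next query is already determined. Choose $c_n$ and $\delta_n>0$ so that $[c_n-\delta_n,c_n+2\delta_n]$ lies in $\Lambda_{n-1}$ and contains neither the height of that query nor the height of any earlier query. Put
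\[
\Lambda_n:=[c_n+\delta_n,c_n+2\delta_n],\qquad
K_n:=\{(\xi,\eta)\colon|\xi|\le1,\ c_n+(-1)^n\delta_n\xi\le\eta\le2\}.
\]
The sets $K_n$ decrease. On $K_n$, the function $f$ has a unique minimizer $u_n$, whose first coordinate is $(-1)^{n+1}$. If the first query of stage $n$ lies in $K_n$, its height exceeds $c_n+2\delta_n$. It then lies in every later $K_l$, however these sets are chosen.

\emph{The mappings.} Put $g_0:=0$. We maintain the following property at the end of stage $n$ for each marked answer $z$ and its query $y$:
\begin{equation}\label{marked}
z=\prox_{g_n}(y),\quad\text{and either }g_n(z)>0\text{ or }z\in K_l\text{ for all }l.
\end{equation}
At the start of stage $n$, finitely many answers are marked. By \eqref{marked}, there is $\epsilon_n\in(0,1]$ such that $\epsilon_n\dist(z,K_n)^2\le g_{n-1}(z)$ for each of them. Define
\[
g_n:=\max\{g_{n-1},\epsilon_n\dist(\cdot,K_n)^2\},\qquad T_n:=\prox_{g_n}.
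\]
We have $g_n\ge g_{n-1}$, with equality at every marked answer. Hence a marked answer $z$ still minimizes $g_n+\|\cdot-y\|^2/2$ for its query $y$. Thus $T_n$ reproduces all earlier marked answers.

The function $g_n$ is convex, vanishes exactly on $K_n$, and satisfies $0\le g_n\le\dist(\cdot,K_n)^2$. Therefore $\Fix T_n=K_n$ and $\partial g_n=\{0\}$ on $K_n$. By Proposition \ref{prop:basic}(ii), $y\notin K_n$ implies $T_ny\notin K_n$, that is, $g_n(T_ny)>0$.

\emph{Stage $n$.} Answer alternately with $T_n$ and $\Id$, beginning with $T_n$. Mark the first answer and every answer that differs from its query. By the observations above, these answers satisfy \eqref{marked}.

If the stage lasted forever, the whole history would be a run on the mappings $T_n,\Id,\Id$ in a fair order. The estimates would then converge to $u_n$. We may therefore end the stage after at least two answers, at a time when the estimate is within $1/2$ of $u_n$. In the resulting infinite history, the first coordinate of the estimate is at least $1/2$ infinitely often and at most $-1/2$ infinitely often. It remains to show that a single admissible instance produces this history.

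\emph{The limit instance.} Since $\delta_n\le\delta_{n-1}/3$, the intervals $\Lambda_n$ shrink to a point $c$. No query has height $c$. Let
\[
K:=\bigcap_nK_n=[-1,1]\times[c,2],\qquad g:=\sup_ng_n\le\dist(\cdot,K)^2.
\]
The function $g$ is finite and convex, and $\Fix\prox_g=K$. At a marked answer $z$ from stage $n$ we have $g(z)=g_n(z)$, while $g\ge g_n$. So $\prox_g$ reproduces all marked answers.

There are infinitely many unmarked answers. Select an infinite subsequence of their queries, $y_t=(\xi_t,\eta_t)$, that leaves out infinitely many of them. We may require that all $\eta_t-c$ have the same sign and that $\xi_t\to\xi_\infty\in[-\infty,\infty]$. Let $\xi^\star$ be the point of $[-1,1]$ nearest to $\xi_\infty$. Let $C$ be the closed convex hull of $z^\star:=(\xi^\star,c)$ and the points $y_t$.

We claim that $z^\star$ is the only point of $K\cap C$ with height $c$. Any such point $(\xi,c)$ is a limit of convex combinations of $z^\star$ and the $y_t$. The numbers $\eta_t-c$ are nonzero and have one sign, so the weight of each fixed $y_t$ tends to zero. Hence, for every $N$, $\xi$ lies in the closed convex hull of $\xi^\star$ and $\{\xi_t\colon t\ge N\}$. It follows that $\xi$ lies between $\xi^\star$ and $\xi_\infty$. Since $|\xi|\le1$, we get $\xi=\xi^\star$, as claimed.

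Thus the firmly nonexpansive mappings $\prox_g$, $P_C$, and $\Id$ have the compact common fixed point set $K\cap C$, on which $z^\star$ is the unique minimizer of $f$. Show $\prox_g$ at the marked times, $P_C$ at the selected times, and $\Id$ at all other times. This order is fair and gives exactly the answers that we constructed. The estimates do not converge, which is a contradiction.
\end{proof}

\section{Conclusion and future work}\label{sec:6}
When one user's objective function is strongly convex, distributed nonsmooth optimization over fixed point sets needs neither random sampling nor bounds on communication intervals and delays. Fairness and $O(d)$ storage per user suffice, and no constraint qualification is required. When strong convexity is absent, fairness does not suffice for any deterministic method, even if the solution is unique.

Two questions lie between these results. Our algorithms use known lower bounds $\sigma_i$ on the moduli of strong convexity, and we do not know whether bounded storage suffices when $F$ is only strictly convex. The mappings in Theorem \ref{thm:no} are not required to satisfy an error bound, so exact convergence for merely convex objective functions may still be possible when every subfamily satisfies one.

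\begin{thebibliography}{99}\small

\bibitem{akk} Anshelevich, E., Kempe, D., Kleinberg, J.: Stability of load balancing algorithms in dynamic adversarial systems. SIAM Journal on Computing \textbf{37}, 1656--1673 (2008)

\bibitem{bc2001} Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces. Mathematics of Operations Research \textbf{26}, 248--264 (2001)

\bibitem{bc} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)

\bibitem{bt} Bertsekas, D.P., Tsitsiklis, J.N.: Parallel and Distributed Computation: Numerical Methods. Athena Scientific (1997)

\bibitem{burger} B\"urger, M., Notarstefano, G., Allg\"ower, F.: A polyhedral approximation framework for convex and robust distributed optimization. IEEE Transactions on Automatic Control \textbf{59}, 384--395 (2014)

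\bibitem{burke} Burke, J.V., Ferris, M.C.: Weak sharp minima in mathematical programming. SIAM Journal on Control and Optimization \textbf{31}, 1340--1359 (1993)

\bibitem{chak} Chakraborty, A., Nedi\'c, A.: Randomized feasibility methods for constrained optimization with adaptive step sizes. arXiv:2601.20076 (2026)

\bibitem{comb} Combettes, P.L.: Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM Journal on Control and Optimization \textbf{38}, 538--565 (2000)

\bibitem{ekn} Elsner, L., Koltracht, I., Neumann, M.: Convergence of sequential and asynchronous nonlinear paracontractions. Numerische Mathematik \textbf{62}, 305--319 (1992)

\bibitem{halpern} Halpern, B.: Fixed points of nonexpanding maps. Bulletin of the American Mathematical Society \textbf{73}, 957--961 (1967)

\bibitem{haug} Haugazeau, Y.: Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes. Th\`ese, Universit\'e de Paris (1968)

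\bibitem{hundal} Hundal, H., Deutsch, F.: Two generalizations of Dykstra's cyclic projections algorithm. Mathematical Programming \textbf{77}, 335--355 (1997)

\bibitem{iiduka} Iiduka, H.: Almost sure convergence of random projected proximal and subgradient algorithms for distributed nonsmooth convex optimization. arXiv:1510.07107 (2015)

\bibitem{iiduka2019} Iiduka, H.: Two stochastic optimization algorithms for convex optimization with fixed point constraints. Optimization Methods and Software \textbf{34}, 731--757 (2019)

\bibitem{kempe} Kempe, D., Dobra, A., Gehrke, J.: Gossip-based computation of aggregate information. In: Proceedings of the 44th IEEE Symposium on Foundations of Computer Science, pp. 482--491 (2003)

\bibitem{kiwiel1983} Kiwiel, K.C.: An aggregate subgradient method for nonsmooth convex minimization. Mathematical Programming \textbf{27}, 320--341 (1983)

\bibitem{kiwiel1997} Kiwiel, K.C.: Free-steering relaxation methods for problems with strictly convex costs and linear constraints. Mathematics of Operations Research \textbf{22}, 326--349 (1997)

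\bibitem{kovalev} Kovalev, D., Borodich, E., Gasnikov, A., Feoktistov, D.: Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031 (2024)

\bibitem{lee} Lee, S., Nedi\'c, A.: Distributed random projection algorithm for convex optimization. IEEE Journal of Selected Topics in Signal Processing \textbf{7}, 221--229 (2013)

\bibitem{lu} Lu, J., Tang, C.Y., Regier, P.R., Bow, T.D.: Gossip algorithms for convex consensus optimization over networks. IEEE Transactions on Automatic Control \textbf{56}, 2917--2923 (2011)

\bibitem{mm} Mangasarian, O.L., Meyer, R.R.: Nonlinear perturbation of linear programs. SIAM Journal on Control and Optimization \textbf{17}, 745--752 (1979)

\bibitem{nedic} Nedi\'c, A.: Random algorithms for convex minimization problems. Mathematical Programming \textbf{129}, 225--253 (2011)

\bibitem{ogura} Ogura, N., Yamada, I.: Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping. Numerical Functional Analysis and Optimization \textbf{24}, 129--135 (2003)

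\bibitem{pang1} Pang, C.H.J.: Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting. arXiv:1804.11223 (2018)

\bibitem{pang2} Pang, C.H.J.: A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications. Preprint (2018)

\bibitem{touri} Touri, B., Nedi\'c, A.: On ergodicity, infinite flow, and consensus in random models. IEEE Transactions on Automatic Control \textbf{56}, 1593--1605 (2011)

\bibitem{wang} Wang, M., Bertsekas, D.P.: Stochastic first-order methods with random constraint projection. SIAM Journal on Optimization \textbf{26}, 681--717 (2016)

\bibitem{yamada} Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473--504. Elsevier (2001)

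\end{thebibliography}
\end{document}
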